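\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\alldiff}{\textsc{All-Different}\xspace}
\newcommand{\gcc}{\textsc{GCC}\xspace}

\title{Subcubic Decompositions of All Different\\ that Enforce Range Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that \alldiff on $n$ variables and $d\ge n$ consecutive values can be decomposed into $n^{12/7+o(1)}d$ clauses on which unit propagation enforces range consistency. The Hall interval decomposition needs $\Theta(n^2d)$ constraints, so for permutations the size falls from cubic to $O(n^{2.72})$. The same bound holds for the cost of unit propagation down a branch of the search tree. The decomposition is exact: it keeps every solution and admits no others. Its existence is proved by a probabilistic argument, and a variant of size $n^{9/5+o(1)}d$ can be built in deterministic polynomial time. For large domains we obtain size $(nd+n^{20/7+o(1)})\log^{O(1)}d$.
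\end{abstract}

\section{Introduction}

The \alldiff constraint requires $n$ variables to take distinct values, here from $1$ to $d$ with $d\ge n$. It is a basic tool for modelling timetables, schedules and permutations. A solver that has no propagator for it must use a decomposition, and the obvious one, a disequality for each pair of variables, prunes little. Bessiere, Katsirelos, Narodytska, Quimper and Walsh \cite{bknqw} showed that a decomposition can do much better. They introduce a 0/1 variable for every variable and every interval of values, and bound the number of variables in each interval. This enforces range consistency in $O(nd^3)$ time down a branch, or $O(nd^2)$ if constraints can be woken on specified bounds. Only intervals of length at most $n$ are posted, so the size is $\Theta(n^2d)$. We know of no asymptotically smaller exact decomposition that enforces range or even bound consistency.

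It is natural to expect that every variable must be tested against every interval. In this paper we show that this is not so. We give three decompositions into clauses of at most three literals. On each of them, unit propagation enforces range consistency in time linear in the size down a whole branch.

\begin{center}
\begin{tabular}{l|l|l}
 & size & size for $d=n$\\ \hline
Bessiere et al.\ \cite{bknqw} & $\Theta(n^2d)$ & $n^3$\\
Theorem \ref{thm:main} & $n^{12/7+o(1)}d$ & $n^{19/7+o(1)}$\\
Theorem \ref{thm:main}, explicit variant & $n^{9/5+o(1)}d$ & $n^{14/5+o(1)}$\\
Theorem \ref{thm:large} & $(nd+n^{20/7+o(1)})\log^{O(1)}d$ & $n^{20/7+o(1)}$
\end{tabular}
\end{center}

Three points are worth noting. First, Theorem \ref{thm:main} saves a polynomial factor in $n$ for every $d\ge n$. Second, when $d\ge n^{13/7+\epsilon}$, Theorem \ref{thm:large} is within polylogarithmic factors of the $nd$ literals that represent the domains. Third, no solution is lost and no pruning is missed. Apart from the explicit variant, we use probability to show that suitable hash functions exist, but once these are fixed the formula is correct on all domains. The results are asymptotic. The constants are large and we report no experiments.

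\section{Formal Background}

We consider variables $X_1,\ldots,X_n$ over the values $1,\ldots,d$, where $d\ge n\ge2$, and identify a variable with its index. The \emph{range} of a variable is the smallest interval containing its domain. A \emph{bound support} for $X_i=v$ is a solution with $X_i=v$ in which every variable lies in its range. A constraint is \emph{range consistent} (RC) if all values in all domains have bound supports, and \emph{bound consistent} (BC) if the least and greatest values do. We use Hall's theorem for intervals: a family of integer intervals has distinct representatives iff no $[a,b]$ contains more than $b-a+1$ of them.

Domains are represented by literals $[X_i\le v]$ and $[X_i=v]$, and $[X_i\ge v]$ stands for $\neg[X_i\le v-1]$. These are linked by the usual $O(nd)$ clauses of at most three literals, on which unit propagation updates bounds and detects empty domains \cite{osc}. A \emph{decomposition} adds clauses and new variables so that an assignment to the $X_i$ extends to a model iff it is a solution. Its \emph{size} is the number of clauses. All our clauses have at most three literals, so each is visited $O(1)$ times down a branch. Our time bounds refer to this representation.

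A \emph{monotone circuit} has binary AND and OR gates and constants. Given $k$ gates, a sorting network computes all the thresholds ``at least $j$ are true'' with $O(k\log^2k)$ more gates \cite{batcher}. All circuits below are monotone. We write $O^*$ to hide factors $n^{o(1)}$.

\section{\alldiff constraint}

We describe the decomposition as a circuit whose inputs are the literals $[X_i\ge a]$ and $[X_i\le b]$. Two kinds of input matter.
\begin{itemize}
\item A \emph{witness} $(W,a,b)$ consists of an interval $[a,b]$ and a set $W$ of $b-a+1$ variables. It makes true just the inputs $[X_i\ge a']$ and $[X_i\le b']$ with $i\in W$, $a'\le a$ and $b'\ge b$. It thus records a Hall interval.
\item A \emph{placement} is an injective map $\pi$ from the variables to the integers. It gives each input its truth value under $X_i=\pi(i)$.
\end{itemize}
A \emph{block} is a set of consecutive integers. A \emph{pruning circuit} for a block has inputs and outputs $P(i,v)$ for the values of the block, and has two properties. It is \emph{complete}: $P(i,v)$ is true on every witness $(W,a,b)$ with $[a,b]$ inside the block, $v\in[a,b]$ and $i\notin W$. It is \emph{sound}: $P(i,v)$ is false on every placement with $\pi(i)=v$.

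\begin{lemma}\label{lem:cnf}
Suppose that every subinterval of $[1,d]$ of length at most $n$ lies in one of a family of blocks, and that these blocks have pruning circuits of total size $s$. Then \alldiff has a decomposition of size $O(s+nd)$ on which unit propagation enforces RC.
\end{lemma}
\begin{proof}
Post $g_1\wedge g_2\to g$ for each gate $g=g_1\wedge g_2$, post $g_1\to g$ and $g_2\to g$ for each gate $g=g_1\vee g_2$, and post $P(i,v)\to\neg[X_i=v]$ for each output. By soundness, every solution extends to a model when the gates are given their values.

Unit propagation sets every gate that is true on the current bounds. By completeness and monotonicity, if $b-a+1$ variables other than $X_i$ have their ranges in $[a,b]$, then $[a,b]$ is removed from the domain of $X_i$. At a fixpoint without failure, therefore, no interval contains more ranges than values. In particular, non-solutions are rejected. If a remaining value $v$ of $X_i$ had no bound support, Hall's theorem would give an interval $[a,b]\ni v$ containing $b-a+1$ other ranges, and $v$ would have been removed.
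\end{proof}

Fix a block of $K\le4n$ values and integers $1\le t\le m\le K$. Divide the block into \emph{cells} of $t$ consecutive values, and the variables into \emph{groups} of $m$ variables. The last cell and group may be smaller. Cells are numbered from left to right. Throughout, $a\le b$ are values of the block, and $A$ and $B$ are their cells. For a placement $\pi$ and a set $Q$ of variables, let
\[ z_Q(a,b)=|\{i\in Q: a\le\pi(i)\le b\}|. \]

The plan is as follows. We test individual variables against intervals of whole cells, which saves a factor $t^2$. This determines how many variables of a group lie in a Hall interval, up to an error $O(t)$. We then describe an interval, as seen by one group, by one exact endpoint and this approximate count. Only $O(t)$ variables of the group are misjudged by such a description, and hashing corrects for them. Finally, as all counts are known up to $O(t)$, it is enough to compute them modulo $30t$.

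\subsection{Counting and hashing}

A \emph{hierarchy} on a set is a binary tree of subsets, of depth $O(\log n)$, whose root is the whole set and in which each internal node is the disjoint union of its two children.

\begin{lemma}\label{lem:count}
Take a hierarchy with $y$ nodes on a set of $x=O(n)$ gates, and an integer $\tau$. Let $U$ be the set of those gates that are true. With $O^*(x+y)$ gates we can compute, for all nodes $Q$ and all $0\le k\le|Q|$,
\[ T(Q,k)=[\,|U\cap Q|\ge k\,]\wedge[\,|U\setminus Q|\ge\tau-k\,]. \]
If $V\subseteq U$ and $|V|\ge\tau$, then $T(Q,|V\cap Q|)$ is true. If $T(Q,k)$ is true, then $|U|\ge\tau$ and $|U\cap Q|-(|U|-\tau)\le k\le|U\cap Q|$.
\end{lemma}
\begin{proof}
Sorting each node gives the first factor. We compute $[\,|U\setminus Q|\ge j\,]$ for $\tau-|Q|\le j\le\tau$ from the root down. At the root these are constants. Let $Q$ have children $Q_1,Q_2$ and let $\tau-|Q_1|\le j\le\tau$. Then $|U\setminus Q_1|\ge j$ iff $|U\setminus Q|\ge\tau-|Q|$ and at least $j-\tau+|Q|$ gates are true among those of $Q_2$ and the gates $[\,|U\setminus Q|\ge j'\,]$ with $\tau-|Q|<j'\le\tau$. One sorting network on at most $2|Q|$ gates decides this for all $j$. The last two claims follow from the definition of $T$.
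\end{proof}

For each group $G$ we need a list $\mathcal H$ of $H$ functions from $G$ to a set of size $p$, a list $\mathcal S$ of subsets of $G$, and an integer $\ell$. The $p$ preimages under $h\in\mathcal H$ are its \emph{buckets}. Call $h$ \emph{good} for $(M,i)$ if every bucket has at most $\ell$ members of $M$ and the bucket of $i$ has no member of $M\setminus\{i\}$. We require:
\begin{itemize}
\item for all $i\in G$ and $M\subseteq G$ with $|M|\le30t$, more than half of $\mathcal H$ is good for $(M,i)$;
\item for all disjoint $L,R\subseteq G$ with $|L\cup R|\le\ell$, some $S\in\mathcal S$ contains $L$ and is disjoint from $R$.
\end{itemize}

\begin{lemma}\label{lem:hash}
(i) Such lists exist with $p=O(t)$, $H=O(t\log n)$ and $|\mathcal S|=n^{o(1)}$. (ii) If $m\le t^7$, they can be built in deterministic polynomial time with $p=H=O(t^2)$ and $|\mathcal S|=2$.
\end{lemma}
\begin{proof}
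Let $s=30t$. For (i), take $p=10s$ and the least $\ell$ with $(\ell+1)!\ge10s$, so that $\ell=O(\log n/\log\log n)$. A random function overfills some bucket with probability at most $\binom{s}{\ell+1}p^{-\ell}\le1/10$. It puts another member of $M$ with $i$ with probability at most $1/10$. By Hoeffding's inequality, the probability that at most half of $H$ random functions are good is at most $e^{-0.18H}$. There are at most $(m+1)^{s+1}$ pairs $(M,i)$, so $H=O(t\log n)$ suffices. A random subset serves a given $(L,R)$ with probability at least $2^{-\ell}$, and there are at most $(2m+1)^\ell$ such pairs. Hence $O(2^\ell\ell\log n)=n^{o(1)}$ subsets suffice.

For (ii), take a prime $p$ with $6s^2<p<12s^2$, and assign distinct polynomials of degree at most 3 over $\mathbb F_p$ to the members of $G$. Let $\mathcal H$ consist of the $p$ evaluation maps. At most $3\binom{s+1}{2}<p/2$ of them fail to be injective on $M\cup\{i\}$. Take $\ell=1$ and $\mathcal S=\{\emptyset,G\}$.
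\end{proof}

\subsection{Intervals of cells}

Fix a hierarchy on all the variables whose leaves are the groups, and call it the \emph{group tree}. For each pair of cells $A\le B$, apply Lemma \ref{lem:count} to this tree and the gates $[X_i\ge\min A]\wedge[X_i\le\max B]$, with $\tau=\max B-\min A+1-2t$. Call the results $T_{AB}(Q,k)$.

On a witness $(W,a,b)$ we have $W\subseteq U$ and $|W|\ge\tau$, so $T_{AB}(Q,|W\cap Q|)$ is true. On a placement we have $|U|\le\tau+2t$ by injectivity. Hence a true $T_{AB}(Q,k)$ implies $k\le z_Q(\min A,\max B)\le k+2t$. For all $a\le b$ in these cells, it therefore implies
\begin{equation}\label{eq:coarse}
|k-z_Q(a,b)|\le2t,\quad\text{and at most $2t$ values of $[a,b]$ are unused.}
\end{equation}

\begin{example}
Let $t=5$ and let the cells from $A$ to $B$ hold 100 values. The gate $T_{AB}(G,20)$ says that at least 20 variables of $G$, and at least 70 others, are confined to these cells. Any solution then puts between 20 and 30 variables of $G$ there. A monotone gate has given us an upper bound on a count.
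\end{example}

For each group $G$ and integer $0\le c\le m/t$, define
\[ E_G(A,B,c)=\bigvee_{k:\,\lfloor k/t\rfloor=c}T_{AB}(G,k), \]
and let it be false if $B<A$. On a witness $(W,a,b)$, this gate is true for $c=\lfloor|W\cap G|/t\rfloor$, which we call the \emph{level} of $G$. On a placement, a true $E_G(A,B,c)$ implies $ct\le z_G(\min A,\max B)<(c+3)t$. This has two consequences. For all $a\le b$ in these cells,
\begin{equation}\label{eq:level}
(c-2)t\le z_G(a,b)<(c+3)t.
\end{equation}
Also, as a cell holds at most $t$ variables, if $E_G(A,B',c')$ is true too then
\begin{equation}\label{eq:lip}
|c-c'|\le|B-B'|+2.
\end{equation}
The latter lets us translate cheaply between cells and levels.

\begin{lemma}\label{lem:route}
Fix $G$ and $A$. After a setup of $O^*(Km/t^2)$ gates, we can do the following for any family of gates $(f_B)$, using $O^*(K/t)$ further gates. For every $c$ we obtain a gate that is implied by $\bigvee_B(E_G(A,B,c)\wedge f_B)$ on all inputs, and equals it on placements. The same holds for a family $(f_c)$ and the formulas $\bigvee_c(E_G(A,B,c)\wedge f_c)$, one for each $B$.
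\end{lemma}
\begin{proof}
Number the cells from 0, and choose $J\ge1$ with $2^J=O(K/t)$ larger than all $B$ and $c$. Associate with the pair $(B,c)$ the path with vertices
\[ (j,\ \lfloor B/2^j\rfloor,\ c\bmod2^{j+2}),\qquad j=0,\ldots,J. \]
Its first vertex determines $B$ and its last determines $c$. Together the paths form a layered graph with at most $2^{J+2}$ vertices per layer and outdegree at most 2. Call a pair \emph{live} if $E_G(A,B,c)$ is true, and an edge \emph{open} if it lies on the path of a live pair. The setup computes which edges are open. Given $(f_B)$, feed $f_B$ to the first vertices belonging to $B$ and compute reachability along open edges, with two gates per edge. Given $(f_c)$, do the same in reverse.

The path of a live pair is open, which gives the implication. On a placement, two live pairs whose paths meet in layer $j$ have $|c-c'|\le2^j+1$ by (\ref{eq:lip}), and $c\equiv c'\pmod{2^{j+2}}$. So $c=c'$. Along any open path from the first layer to the last, the live pairs that open the edges thus all have the same $c$. The pair that opens the first edge shows that the two ends of the path form a live pair. This gives equality.
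\end{proof}

We say that such a disjunction is \emph{routed}. We only need gates to be true on witnesses and false on placements, so we may reason about a routed gate as if it were its formula. Everything above also holds with left and right exchanged, for fixed $G$ and $B$.

\subsection{Windows}

For each $G$, $a$ and $c$, the \emph{window} $U^+_G(a,c)$ is the set of $i\in G$ for which
\[ [X_i\ge a]\wedge\bigvee_B\bigl(E_G(A,B,c)\wedge[X_i\le\max B]\bigr) \]
is true. The disjunction is routed once for each $i$ and $A$. The window $U^-_G(b,c)$ is the mirror image, with exact right endpoint $b$. On a witness $(W,a,b)$ in which $G$ has level $c$, both windows contain $W\cap G$.

On a placement, let the \emph{right margin} $R_G(b)$ consist of the first $5t$ variables of $G$ placed above $b$, or all of them if there are fewer. Define the \emph{left margin} $L_G(a)$ likewise, going down from $a-1$. Suppose $E_G(A,B,c)$ is true, and let $B^*\ge B$ be the last cell with $E_G(A,B^*,c)$ true. Then $U^+_G(a,c)$ consists of the variables of $G$ placed in $[a,\max B^*]$. By (\ref{eq:level}) there are fewer than $(c+3)t$ of them, and at least $(c-2)t$ lie in $[a,b]$. Hence
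\begin{equation}\label{eq:window}
U^+_G(a,c)=\{i\in G:a\le\pi(i)\le b\}\cup R'\quad\text{for some }R'\subseteq R_G(b).
\end{equation}

\begin{example}
Suppose variables $1,2\in G$ are placed at $a-1$ and $b+1$. Neither is in $[a,b]$, yet $U^+$ may contain variable 2 and $U^-$ may contain variable 1. Either window may thus overcount the set $\{1,2\}$. Counting $\{1\}$ in $U^+$ and $\{2\}$ in $U^-$ gives the right answer. The lists $\mathcal H$ and $\mathcal S$ ensure that a suitable split is always available.
\end{example}

For each $h\in\mathcal H$, fix a hierarchy on $G$ whose leaves are the buckets of $h$, and call it the \emph{bucket tree}. For each $S\in\mathcal S$, extend it by splitting every bucket $\beta$ into $\beta\cap S$ and $\beta\setminus S$. Apply Lemma \ref{lem:count} to each extended tree and each window $U^+_G(a,c)$, with $\tau=ct$. Call the results $T^+_{ac}(Q,k)$. On a witness $(W,a,b)$ in which $G$ has level $c$, the gate $T^+_{ac}(Q,|W\cap Q|)$ is true. On a placement, if $E_G(A,B,c)$ and $T^+_{ac}(Q,k)$ are true, then Lemma \ref{lem:count} and (\ref{eq:window}) give
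\begin{equation}\label{eq:onesided}
z_Q(a,b)-3t\le k\le z_Q(a,b)+|Q\cap R_G(b)|.
\end{equation}
The gates $T^-_{bc}(Q,k)$ are the mirror image.

\subsection{Counters}

Let $q=30t$ and fix $a\le b$. A \emph{counter} for a set $Q$ of variables is a family of gates $C_r$, indexed by residues modulo $q$, such that $C_{|W\cap Q|}$ is true on every witness $(W,a,b)$. On a placement, it has \emph{error in} $[x,y]$ if every true $C_r$ satisfies $r\equiv z_Q(a,b)+\delta$ for some $\delta\in[x,y]$. It is \emph{rough} if it has error in $[-5t,5t]$ on every placement. It is \emph{sharp} on a placement if it has error in $[-5t,0]$ there.

The gatewise conjunction of counters for $Q$ is a counter for $Q$, and is sharp whenever one of them is. The \emph{reflection} of a counter has $C_{b-a+1-r}$ as its gate for $r$. It is a counter for the complement of $Q$ in $\{1,\ldots,n\}$. If at most $2t$ values of $[a,b]$ are unused, reflection turns error in $[x,y]$ into error in $[-y,2t-x]$.

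We have three kinds of basic counter. For a node $Q$ of the group tree, take $\bigvee_{k\equiv r}T_{AB}(Q,k)$. For a node $Q$ of an extended bucket tree, take the routed gates
\[ C^+_r(Q)=\bigvee_c\Bigl(E_G(A,B,c)\wedge\bigvee_{k\equiv r}T^+_{ac}(Q,k)\Bigr) \]
and their mirror image $C^-_r(Q)$. By (\ref{eq:coarse}) and (\ref{eq:onesided}), all basic counters have error in $[-3t,5t]$, and none has a true gate unless at most $2t$ values of $[a,b]$ are unused. So they and their reflections are rough. We thus have rough counters for all nodes of all our trees and for their complements. Moreover, $C^+(Q)$ is sharp if $Q$ misses $R_G(b)$, and $C^-(Q)$ is sharp if $Q$ misses $L_G(a)$.

\begin{lemma}\label{lem:add}
Given counters for disjoint sets $Q_1,Q_2$ and a rough counter for their union, we can build with $O^*(t)$ gates a counter for the union that is sharp whenever the first two are.
\end{lemma}
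\begin{proof}
Split the residues into six arcs of length $5t$. Take an arc of the first counter starting at $r_1$ and an arc of the second starting at $r_2$. For each of the two arcs and each $0\le j<5t$, form the disjunction of its gates at offsets $j$ or more. Sort these $10t$ gates. For $0\le j\le10t-2$, accept the residue $r_1+r_2+j$ if both arcs contain a true gate and at least $j+2$ sorted gates are true. The new gate for $r$ is true if some pair of arcs accepts $r$ and the rough counter's gate for $r$ is true.

If the largest true offsets in the two arcs are $j_1$ and $j_2$, then exactly the $j\le j_1+j_2$ are accepted. So the sum of any two true residues is accepted, and we have a counter. If both summands are sharp, an accepted residue has an error $\delta\in[-20t,0]$. The rough counter gives it an error $\delta'\in[-5t,5t]$. As $\delta\equiv\delta'$ and $|\delta-\delta'|<q$, we get $\delta=\delta'\in[-5t,0]$.
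\end{proof}

We call this counter the \emph{sum}. For each $a\le b$ we now proceed in four steps. Say that $h$ \emph{spreads the margins} if each of its buckets has at most $\ell$ members of $L_G(a)\cup R_G(b)$.
\begin{enumerate}
\item For every bucket $\beta$ of every $h$, take the conjunction over $S\in\mathcal S$ of the sums of $C^+(\beta\cap S)$ and $C^-(\beta\setminus S)$. If $h$ spreads the margins, some $S$ contains $\beta\cap L_G(a)$ and misses $\beta\cap R_G(b)$, so this counter is sharp.
\item Sum up each bucket tree. If $h$ spreads the margins, the counters at all its nodes are sharp. Take the conjunction over $h$ of the counters at the roots. The margins have at most $10t$ members, so some $h$ spreads them, and this counter for $G$ is always sharp.
\item Sum up the group tree. All these counters are always sharp.
\item Compute counters for the complements of nodes, going down the group tree and then down each bucket tree. The complement of the root is empty, and its counter is true just at residue 0. The complement of any other node is the union of its sibling and the complement of its parent, so one sum suffices.
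\end{enumerate}
Let $D_r(a,b,h,\beta)$ be the reflection of the counter that step 4 gives for the complement of the bucket $\beta$. It is a counter for $\beta$. By (\ref{eq:coarse}), on a placement:
\begin{equation}\label{eq:upper}
\begin{array}{c}
\text{if some $E_G(A,B,c)$ is true and $h$ spreads the margins,}\\
\text{then $D(a,b,h,\beta)$ has error in $[0,7t]$.}
\end{array}
\end{equation}

\subsection{Pruning}

It remains to get from buckets back to single variables. For $i\in G$, let $\beta_h$ be its bucket under $h$. For $c\ge7$ define
\begin{align*}
F_r(a,c,h,\beta)&=\bigvee_B\Bigl(E_G(A,B,c)\wedge\bigvee_{b\in B,\ b\ge a}D_r(a,b,h,\beta)\Bigr)\qquad\text{(routed)},\\
N^+(i,a,c)&=\bigwedge_h\ \bigvee_{k=0}^{|\beta_h|}\Bigl(F_k(a,c,h,\beta_h)\wedge T^+_{ac}(\beta_h,k)\\
&\hspace{7em}\wedge\bigl[\,|(U^+_G(a,c)\cap\beta_h)\setminus\{i\}|\ge k\,\bigr]\Bigr).
\end{align*}
Let $N^-(i,b,c)$ be the mirror image.

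\begin{lemma}\label{lem:neg}
The gate $N^+(i,a,c)$ is true on every witness $(W,a,b)$ in which $i\notin W$ and $G$ has level $c$. It is false on every placement with $\pi(i)\ge a$ and $z_G(a,\pi(i))\le(c-2)t$.
\end{lemma}
\begin{proof}
On the witness, take $k=|W\cap\beta_h|$ for each $h$.

On the placement, rank the variables of $G$ placed at or above $a$ from left to right, starting at 1. Let $M$ consist of $L_G(a)$ and the variables with rank in $((c-2)t,(c+8)t]$. Then $|M|\le15t$ and $i\notin M$. Choose $h$ good for $(M,i)$, so that $\beta=\beta_h$ misses $M$. Suppose the term for some $k$ is true. Then $E_G(A,B,c)$ and $D_k(a,b,h,\beta)$ are true for some $b$. By (\ref{eq:level}), $\pi(i)\le b$ and $R_G(b)\subseteq M$. So $h$ spreads the margins, and (\ref{eq:upper}) gives $k\equiv z_\beta(a,b)+\delta$ with $0\le\delta\le7t$.

By (\ref{eq:window}), $U^+_G(a,c)\cap\beta$ has exactly $z_\beta(a,b)$ members, and $i$ is one of them. The last factor of the term thus gives $k\le z_\beta(a,b)-1$, while (\ref{eq:onesided}) gives $k\ge z_\beta(a,b)-3t$. So $z_\beta(a,b)+\delta-k$ is a multiple of $30t$ in $[1,10t]$, which is impossible.
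\end{proof}

For $i\in G$, the output $P(i,v)$ is true when one of three rules applies.
\begin{enumerate}
\item[(R1)] For some $c\ge7$, either $N^+(i,a,c)$ is true for some $a\le v$ in the cell of $v$, or $N^-(i,b,c)$ is true for some $b\ge v$ in that cell.
\item[(R2)] For some cells $A$ and $B$ with $\max A<v<\min B$, both of these routed gates are true:
\[ \bigvee_{c\ge7}\Bigl(E_G(A,B,c)\wedge\bigvee_{a\in A}N^+(i,a,c)\Bigr),\quad
\bigvee_{c\ge7}\Bigl(E_G(A,B,c)\wedge\bigvee_{b\in B}N^-(i,b,c)\Bigr). \]
\item[(R3)] For more than half of the $h\in\mathcal H$, this gate is true:
\[ \bigvee_{a\le v\le b}\Bigl(D_0(a,b,h,\beta_h)\wedge\bigvee_{c\le6}E_G(A,B,c)\Bigr). \]
\end{enumerate}

\begin{lemma}\label{lem:block}
A block of $K\le4n$ values has a pruning circuit of size $O^*(nK^{12/7})$. One of size $O^*(nK^{9/5})$ can be built in deterministic polynomial time.
\end{lemma}
\begin{proof}
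We first show that the circuit is complete. Take a witness $(W,a,b)$, a value $v\in[a,b]$ and a variable $i\in G\setminus W$. Let $c$ be the level of $G$. If $c\ge7$, then $N^+(i,a,c)$ and $N^-(i,b,c)$ are true by Lemma \ref{lem:neg}. So (R1) applies if $v\in A\cup B$, and (R2) applies otherwise. If $c\le6$, then $|W\cap G|<7t$, and more than half of $\mathcal H$ is good for $(W\cap G,i)$. For these $h$ the bucket $\beta_h$ misses $W$, so $D_0(a,b,h,\beta_h)$ is true and (R3) applies.

We next show that it is sound. Take a placement with $\pi(i)=v$. In (R1) we have $z_G(a,v)\le t\le(c-2)t$, and likewise on the right, so Lemma \ref{lem:neg} excludes this rule. If (R2) applied, there would be $a\in A$, $b\in B$ and $c,c'\ge7$ with $E_G(A,B,c)$, $N^+(i,a,c)$ and $N^-(i,b,c')$ true. Lemma \ref{lem:neg} would give
\[ z_G(a,b)=z_G(a,v)+z_G(v,b)-1>(c+c'-4)t\ge(c+3)t, \]
contrary to (\ref{eq:level}). For (R3), let $M$ consist of the nearest $14t$ variables of $G$ on each side of $i$, or all on that side if there are fewer. Let $h$ be good for $(M,i)$. If $a\le v\le b$ and $E_G(A,B,c)$ is true with $c\le6$, then $z_G(a,b)<9t$. So $M$ contains both margins and $h$ spreads them. As $1\le z_{\beta_h}(a,b)<9t$, (\ref{eq:upper}) shows that every true residue of $D(a,b,h,\beta_h)$ lies in $[1,16t]$. The gate in (R3) is therefore false for every good $h$, and these are more than half of $\mathcal H$.

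We now count gates. There are $O(n/m)$ groups, $O(K/t)$ cells and $O(m/t)$ levels, and $|\mathcal S|=n^{o(1)}$. Given a gate for each subinterval of $x$ consecutive points, running disjunctions compute for all points the disjunction over the intervals containing that point, with $O(x^2)$ gates in all. We use this in (R2) and (R3).

The gates $T_{AB}$ and $E_G$, the basic counters of the group tree, the routing setups, the routing for the windows, and the routing and final disjunctions of (R2) take $O^*(nK^2/t^2)$ gates.

There are $O(nKH/t)$ tuples $(G,a,c,h)$. For each, the window, the gates $T^+$ and their disjunctions by residue take $O^*(m+pt)$ gates. The disjunctions over $k$ in $N^+$ are shared within a bucket $\beta$ as follows. For $0\le k\le|\beta|$, let $w_k=\bigvee_{k'\le k}(F_{k'}\wedge T^+_{ac}(\beta,k'))$. The disjunction for $i$ is true iff at least $|\beta|+1$ gates are true among the $w_k$ and the window gates of $\beta\setminus\{i\}$. This is the gate $T(\{i\},0)$ of Lemma \ref{lem:count}, applied to the $w_k$ and the window gates of $\beta$ with singleton leaves and $\tau=|\beta|+1$. So all $i\in G$ are served by $O^*(m+p)$ gates. The mirror images cost the same. Rule (R1), the inner disjunctions of (R2) and the majorities in (R3) add $O^*(nKm/t+nKH)$.

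There are $O(nK^2H/m)$ tuples $(G,a,b,h)$. The four steps, the routing of $C^\pm$ and $F$, and the disjunctions in $F$ and (R3) take $O^*(pt)$ gates per tuple. Note that the gate in (R3) depends on $i$ only through its bucket.

As $t\le m\le K$, the total is
\[ O^*\Bigl(\frac{nK^2}{t^2}+\frac{nKmH}{t}+\frac{nK^2Hpt}{m}\Bigr). \]
With Lemma \ref{lem:hash}(i), take $t=\lfloor K^{1/7}\rfloor$ and $m=t^5$. Each term is then $O^*(nK^{12/7})$. With Lemma \ref{lem:hash}(ii), take $t=\lfloor K^{1/10}\rfloor$ and $m=t^7$. Each term is then $O^*(nK^{9/5})$, and every step is explicit.
\end{proof}

\begin{theorem}\label{thm:main}
For all $d\ge n\ge2$, \alldiff has a decomposition of size $n^{12/7+o(1)}d$ on which unit propagation enforces RC, in $n^{12/7+o(1)}d$ time down any branch. A decomposition with size and time $n^{9/5+o(1)}d$ can be built deterministically in time polynomial in $n$ and $d$.
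\end{theorem}
\begin{proof}
Every subinterval of $[1,d]$ of length at most $n$ lies in one of the $\lceil d/n\rceil$ blocks $[kn+1,\min(kn+2n,d)]$. Apply Lemmas \ref{lem:block} and \ref{lem:cnf}.
\end{proof}

If a solver represents only bounds, we post $P(i,v)\wedge[X_i\ge v]\to[X_i\ge v+1]$ for each output instead. This clause removes $v$ whenever it is a bound of $X_i$ and $P(i,v)$ is true, so we obtain BC at the same cost.

\section{Large domains}

When $d$ is much larger than $n$, a solution fills few blocks densely. Blocks can then share their circuits.

\begin{theorem}\label{thm:large}
For all $d\ge n\ge2$, \alldiff has a decomposition of size $(nd+n^{20/7+o(1)})\log^{O(1)}d$ on which unit propagation enforces RC, in time linear in this size down any branch.
\end{theorem}
\begin{proof}
For each power of two $w<2n$, take two partitions of the integers into blocks of $2w$ values, one shifted by $w$ from the other. An interval with length in $(w/2,w]$ lies in a block of one of them. For each partition we build a sound circuit that is complete for the witnesses of such lengths within its blocks. The disjunction of these $O(\log n)$ circuits is a pruning circuit for $[1,d]$, and Lemma \ref{lem:cnf} applies. We allow inputs for values outside $[1,d]$, which become constants in the clauses.

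Fix a partition, and number the blocks that meet $[1,d]$ from 0. Let the gate $I(j,J)$, read ``$j$ is \emph{active} in block $J$'', say that $X_j$ is confined to $J$ and that more than $w/2$ variables are confined to $J$. For each offset $1\le o\le2w$ define
\[ [Y_j\ge o]=\bigvee_J\bigl(I(j,J)\wedge[X_j\ge\min J+o-1]\bigr), \]
and define $[Y_j\le o]$ likewise. For each binary position and each digit 0 or 1, let a gate say that $j$ is active in a block whose number has that digit there. On witnesses and placements a variable is active in at most one block, and these gates spell its number. All this takes $nd\log^{O(1)}d$ gates.

A \emph{slot} has a membership gate for each variable and a copy of the pruning circuit of Lemma \ref{lem:block} for $[1,2w]$. The inputs for variable $j$ are the bounds of $Y_j$, each conjoined with the membership gate of $j$. Fix a hierarchy on the variables with singleton leaves. For each node $Q$, each $j$ in the sibling of $Q$ and each offset $o$, we define a gate $Z(j,Q,o)$. There are two cases.

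If $w\le\sqrt n$, we use one slot for each variable $j$. Its members are the variables active in the same block as $j$, which we test digit by digit. Writing $P_j$ for its outputs, let $Z(j,Q,o)=\bigwedge_{i\in Q}P_j(i,o)$.

If $w>\sqrt n$, we use one slot for each residue $\rho$ modulo each of the first $\lceil2n/w\rceil\lceil\log_2d\rceil$ primes $\mu$. This makes $(n/w)^2\log^{O(1)}d$ slots. The members are the variables active in a block with number $\rho$ modulo $\mu$. Reading the digits in turn computes these gates for all $\rho$ with $O(\mu\log d)$ gates per variable. Let
\[ Z(j,Q,o)=\bigwedge_\mu\bigvee_\rho\Bigl([j\text{ is a member of }(\mu,\rho)]\wedge\bigwedge_{i\in Q}P_{\mu\rho}(i,o)\Bigr). \]

In both cases, if $v$ has offset $o$ in block $J$, the output is
\[ P(i,v)=\bigvee_{Q\ni i}\ \bigvee_{j\in\mathrm{sibling}(Q)}\bigl(I(j,J)\wedge Z(j,Q,o)\bigr). \]

For completeness, take a witness $(W,a,b)$ within $J$ with $|W|>w/2$, and let $i\notin W$ and $v\in[a,b]$. The active variables are those of $W$. Let $Q$ be the highest node that contains $i$ and misses $W$. Its sibling contains some $j\in W$. Every slot of which $j$ is a member receives a translate of the witness, so $Z(j,Q,o)$ and $P(i,v)$ are true.

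For soundness, take a placement with $\pi(i)=v\in J$ and $I(j,J)$ true. In the first case, the members of the slot of $j$ are exactly the variables placed in $J$. In the second, fewer than $2n/w$ blocks have active variables, and the difference of two block numbers has fewer than $\log_2d$ prime factors. So some $\mu$ separates $J$ from all other such blocks, and the only slot for $\mu$ containing $j$ again has exactly these members. Every true input of this slot is true under the translate of $\pi$ that moves $J$ to $[1,2w]$. By monotonicity its output for $(i,o)$ is false, and so is $Z(j,Q,o)$ for every $Q\ni i$.

The inner disjunction of $P(i,v)$ depends only on $Q$ and $v$, so the outputs take $O(nd\log n)$ gates. Up to factors $n^{o(1)}\log^{O(1)}d$, a slot and its share of the gates $Z$ cost $nw^{12/7}$. All slots together cost $n^2w^{12/7}\le n^{20/7}$ in the first case, and $n^3w^{-2/7}\le n^{20/7}$ in the second.
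\end{proof}

Each of the $nd$ literals $[X_i=v]$ must be falsified when another variable is set to $v$, so each occurs in any decomposition that enforces RC on these literals. For fixed $\epsilon>0$ and $d\ge n^{13/7+\epsilon}$, the total length of our formula is therefore optimal up to a factor $\log^{O(1)}d$.

\section{\gcc constraint}

The construction extends to global cardinality constraints that have only upper bounds.

\begin{theorem}
Suppose each value $v$ may be taken at most $u_v\ge1$ times, and let $u=\sum_vu_v\ge n$. This constraint has a decomposition of size $n^{12/7+o(1)}u$ on which unit propagation enforces RC.
\end{theorem}
\begin{proof}
Replace each value $v$, in order, by $u_v$ consecutive copies, and take the circuits of Theorem \ref{thm:main} for $u$ values. Feed the lower bound input for $i$ and $a$ with $[X_i\ge v]$, where $v$ is the least value whose first copy is at least $a$, or with false if there is none. Treat upper bounds symmetrically. Let the outputs for $i$ and the first copy of $v$ imply $\neg[X_i=v]$.

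A solution with $X_i=v$ gives a placement in which each variable has its own copy of its value and $i$ has the first copy of $v$. Every input that we feed as true is true on this placement, so the solution is kept. Conversely, any $\sum_{v=a}^bu_v$ variables confined to $[a,b]$ make true all inputs of a witness on the copies of $[a,b]$. The proof of Lemma \ref{lem:cnf} now goes through, with Hall's theorem applied to the copies.
\end{proof}

For bounded $u_v$ the size is again $n^{12/7+o(1)}d$. We do not improve the decomposition of \cite{bknqw} for \gcc with general lower bounds.

\section{Other Related Work}

Dedicated algorithms for \alldiff enforce domain consistency \cite{regin}, RC \cite{leconte} and BC \cite{puget,mt,lopez}. They are not subject to the restrictions of a decomposition, and we do not claim to be faster than such algorithms. Downing et al.\ show how propagators for \alldiff can explain their inferences to a clause learning solver \cite{dfs}.

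The closest work is the Hall interval decomposition \cite{bknqw}, whose interval counts we keep at the scale of cells. Drescher and Walsh carry that decomposition over to answer set programming, with cost $O(nd^2)$ down a branch for BC \cite{dw}. Bessiere et al.\ relate clausal decompositions to monotone circuits, and deduce that domain consistency on \alldiff has no such decomposition of polynomial size \cite{bknw}. Lemma \ref{lem:cnf} uses the easy direction of their correspondence.

Several of our tools have been used for counting before. Bounding a set from above by counting its complement is the idea behind Berkowitz's pseudo-complements for slice functions, which Valiant computes in near-linear size \cite{berkowitz,valiant}. Lemma \ref{lem:count} is a variant of this. Cardinality constraints have been encoded with sorting networks \cite{es}, with modular counters \cite{ogawa} and with hashing \cite{bimm,kps}. Lemma \ref{lem:hash} uses standard arguments: its two levels follow Fredman et al.\ \cite{fks}, and its polynomials follow Kautz and Singleton \cite{ks}. The graph of Lemma \ref{lem:route} is a form of butterfly network. The step that we believe to be new is the use of windows. They keep the number of misjudged variables at $O(t)$ on every solution, however the variables of a group are clustered, and so a short fixed list of hash functions is enough.

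\section{Conclusions}

Unit propagation can enforce range consistency on \alldiff with polynomially fewer constraints than the Hall interval decomposition uses. For permutations, $O(n^{2.72})$ clauses suffice, and for large enough domains the size is nearly that of the domains themselves. Three questions remain. First, what is the true exponent for $d=n$? It lies between 2 and $19/7$. Second, can explicit hash functions match the random ones of Lemma \ref{lem:hash}? Finally, does \gcc with general lower bounds have a subcubic decomposition when $n$ and $d$ are comparable?

\end{document}
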